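\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\D}{\mathrm{d}}
\newcommand{\ddiff}{d_{\mathrm{diff}}(\varphi)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{On Minimal Prolongations of $(x,u)$-Flat\\
Three-Input Systems: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hartl, Gst\"ottner, and
Sch\"oberl on three-input systems with a flat output that depends on
the state and the input. The theorem holds locally around generic
points. It describes the time derivatives of the flat output, relates
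their orders to the state dimension, and characterizes when a minimal
number of input prolongations turns the flat output into a linearizing
output. We obtain the derivative structure and all order relations
except the dimension formula from one application of the chain rule.
The dimension formula follows from one linear equation in two unknowns,
and the linearizability criterion from counting variables.
\end{abstract}

\section{Introduction}

Many design methods for a nonlinear control system
\begin{equation}\label{eq:sys}
    \dot x=f(x,u)
\end{equation}
with $n$ states and $m$ inputs start from a \emph{flat output}, that
is, from $m$ functions whose time derivatives parameterize $x$ and $u$
freely~\cite{FLMR}. If these functions have the form $y=\varphi(x,u)$,
the system is called \emph{$(x,u)$-flat}. The simplest examples are the
\emph{static feedback linearizable} (SFL) systems~\cite{JR}. Other flat
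systems may become SFL once integrators are placed in front of some
inputs. Such \emph{prolongations} are studied in~\cite{Levine} for the
original inputs, and in~\cite{NR} for a single integrator in front of a
transformed input.

For $(x,u)$-flat systems with two inputs, a linearizing extension of
the least possible dimension can always be realized by prolonging a
transformed input~\cite{GKS2}. The main theorem of Hartl, Gst\"ottner,
and Sch\"oberl~\cite[Thm.~2]{HGS} is the counterpart for three
inputs.\footnote{Numbering and comparisons refer to the February 2026
version of~\cite{HGS}. A revised version divides the statement into
Theorems~7--9. See also~\cite[Ch.~6]{Thesis}.}
It is the basis of the triangular form in~\cite{HGStri}. This note
proves all parts of that theorem by a simpler argument, which has three
ingredients:
\begin{enumerate}[label=\Alph*)]
    \item For any number of inputs, we prove one cancellation lemma for
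    the relative degrees of an $(x,u)$-flat output with respect to a
    \emph{set} of inputs. Four assertions of the theorem are this lemma
    for four different sets.
    \item For three inputs, we find the state dimension by comparing
    two bases of one vector space.
    \item For any number of inputs, we show that an $(x,u)$-flat output
    and a choice of inputs leave only one candidate for a minimal
    prolongation. The linearizability criterion follows in both
    directions at once.
\end{enumerate}

Section~\ref{sec:notation} fixes the setting, and
Section~\ref{sec:known} discusses the earlier arguments.
Section~\ref{sec:main} contains the two lemmas and the theorem, which is
illustrated in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} concludes. The appendix contains the proof
of the theorem.

\section{Notation and Terminology}\label{sec:notation}

We adopt the notation of~\cite{HGS}. The $\alpha$-th time derivative of
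$h$ is $h_{[\alpha]}$, and $h_{[a,b]}=(h_{[a]},\ldots,h_{[b]})$, which
is empty for $a>b$. A multi-index $A=(a^1,\ldots,a^m)$ acts
componentwise, as in $y_{[0,A]}=(y^1_{[0,a^1]},\ldots,y^m_{[0,a^m]})$,
and $|A|=a^1+\dots+a^m$. Functions are smooth and involve finitely many
of the coordinates $x,u,u_{[1]},\ldots$ Their time derivative is
\begin{equation}\label{eq:dt}
    \dot h=\partial_xh\,f(x,u)+\sum_{l\ge0}\partial_{u_{[l]}}h\,u_{[l+1]}.
\end{equation}
As in~\cite{HGS}, all statements are local and concern generic points.
A function \emph{depends} on a variable if the corresponding partial
derivative is nonzero.

\subsection{Differential Flatness}

\begin{definition}
An $m$-tuple $y=\varphi(x,u)$ is an \emph{$(x,u)$-flat output}
of~\eqref{eq:sys} if the differentials $\D\varphi^j_{[\alpha]}$,
$1\le j\le m$, $\alpha\ge0$, are linearly independent and
\begin{equation}\label{eq:param}
    x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]})
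\end{equation}
for smooth maps $F_x,F_u$. Here $r^j$ is the highest order with which
$y^j$ occurs in~\eqref{eq:param}. The \emph{differential difference} is
$\ddiff=|R|-n$.
\end{definition}

The independence is often omitted from the definition, since it follows
from~\eqref{eq:param}, see~\cite{KSS}. By the meaning of $r^j$, each
vector $b_j=\partial F_u/\partial y^j_{[r^j]}$ is nonzero.
Differentiating~\eqref{eq:param} shows that $u_{[l]}$ is a function of
$y_{[0,R+l]}$ with
\begin{equation}\label{eq:b}
    \partial u_{[l]}\big/\partial y^j_{[r^j+l]}=b_j\neq0,\qquad l\ge0.
\end{equation}
The \emph{relative degree} $k^j$ is the least $\alpha$ for which
$\varphi^j_{[\alpha]}$ depends on an input. Since $y^j_{[r^j]}$ is not
a function of $x$, we have $k^j\le r^j$. An invertible static input
transformation $\hat u=\Phi(x,u)$ changes neither
$K=(k^1,\ldots,k^m)$ nor $R$.

\subsection{Static Feedback Linearizability via Prolongations}

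The prolongation of order $D=(d^1,\ldots,d^m)\ge0$ of~\eqref{eq:sys} is
the system with state $(x,u_{[0,D-1]})$ and input $u_{[D]}$. It is SFL
with linearizing output $\varphi$ if, for some multi-index $L$, the maps
\begin{equation}\label{eq:sfl}
    (x,u_{[0,D-1]})\mapsto\varphi_{[0,L-1]},\qquad
    (x,u_{[0,D]})\mapsto\varphi_{[0,L]}
\end{equation}
are well-defined local diffeomorphisms. They then transform it into
integrator chains of lengths $L$.

\begin{definition}
If this holds for some $D$ with $|D|=\ddiff$, the system is
\emph{$\varphi$-SFL via minimal prolongations of $u$}. It is
\emph{$\varphi$-SFL via minimal prolongations} if it has this property
after some invertible static input transformation.
\end{definition}

We record an unprolonged input by $d^i=0$, whereas~\cite{HGS} lists
only the positive entries of $D$.

\section{Known Results for Two and Three Inputs}\label{sec:known}

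For $m=2$, Gst\"ottner, Kolar, and Sch\"oberl~\cite{GKS2} show that an
$(x,u)$-flat output satisfies $r^1-k^1=r^2-k^2=\ddiff$, and that
prolonging $\hat u^1=\varphi^1_{[k^1]}$ this many times gives an SFL
system.

For $m=3$, the proof in~\cite{HGS} first builds an auxiliary system by
prolonging $\hat u^1$. It then makes a derivative of $\varphi^2$ a
second new input of that system, determines the derivatives of
$\varphi^3$ there, and carries the result back. The order relations are
obtained by separate cancellation arguments, and the linearizability
criterion is proved in two cases.

The idea that highest input derivatives have to cancel is taken from
these papers. Stating it for an arbitrary set of inputs lets us prove it
only once, and we need neither the auxiliary system nor the second
transformation. The basis used below for the dimension formula is
modeled on~\cite[Sec.~3.1]{GKSqs}, where successive coordinate changes
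replace the inputs by flat-output derivatives whose orders add up to
$n$. No result mentioned in this section is used in our proofs.

\section{Main Results}\label{sec:main}

We begin with two lemmas for any number of inputs and then turn to
$m=3$.

\subsection{$(x,u)$-Flat Multi-Input Systems}

Let $\varphi$ be an $(x,u)$-flat output, and let
$u^I=(u^i)_{i\in I}$ for a nonempty set $I\subset\{1,\ldots,m\}$. Denote
by $k^j_I$ the least $\alpha\le r^j$ for which $\varphi^j_{[\alpha]}$
depends on $u^I$ or its derivatives, with $k^j_I=\infty$ if there is
none. By~\eqref{eq:dt}, these inputs first enter undifferentiated, and
each further differentiation raises their order by exactly one. More
precisely, for finite $k^j_I$ and $l\ge0$,
\begin{equation}\label{eq:order}
    \varphi^j_{[k^j_I+l]}\text{ has order $l$ in $u^I$, and}\quad
    \partial_{u^I_{[l]}}\varphi^j_{[k^j_I+l]}
    =\partial_{u^I}\varphi^j_{[k^j_I]}\neq0 .
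\end{equation}
Hence the highest order with which $u^I$ occurs in $\varphi_{[0,R]}$ is
\begin{equation}\label{eq:e}
    e_I=\max_{j}\,(r^j-k^j_I).
\end{equation}
Every input does occur, because $u=F_u(\varphi_{[0,R]})$. Thus
$e_I\ge0$. We write $e^i=e_{\{i\}}$ and $E=(e^1,\ldots,e^m)$.

\begin{lemma}\label{lem:twice}
If $e_I>0$, the maximum in~\eqref{eq:e} is attained by at least two
indices $j$.
\end{lemma}

\begin{proof}
Suppose that only $j$ attains it. By~\eqref{eq:order}, some variable
$w=u^i_{[e_I]}$ with $i\in I$ occurs in $\varphi^j_{[r^j]}$ and in no
other entry of $\varphi_{[0,R]}$. Since $e_I>0$, differentiating the
identity $u=F_u(\varphi_{[0,R]})$ with respect to $w$ gives
$0=b_j\,\partial_w\varphi^j_{[r^j]}$. But both factors are nonzero.
\end{proof}

\begin{lemma}\label{lem:count}
The system is $\varphi$-SFL via minimal prolongations of $u$ if and
only if $|E|=\ddiff$. In that case necessarily $D=E$ and $L=R$
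in~\eqref{eq:sfl}.
\end{lemma}

\begin{proof}
By~\eqref{eq:order}, the independent functions $\varphi_{[0,R-1]}$ are
functions of $(x,u_{[0,E-1]})$, and $\varphi_{[0,R]}$ are functions of
$(x,u_{[0,E]})$. If $n+|E|=|R|$, there are as many functions as
variables in both cases, so~\eqref{eq:sfl} holds with $D=E$ and $L=R$.

Conversely, let~\eqref{eq:sfl} hold with $n+|D|=|R|$. Then $|L|=|R|$.
Moreover $L\ge R$, because $u$ is a function of $y_{[0,L]}$. Hence
$L=R$. A diffeomorphism depends on each of its arguments, so $D=E$.
\end{proof}

\subsection{$(x,u)$-Flat Systems with Three Inputs}

Let $m=3$, and consider any invertible input transformation
\begin{equation}\label{eq:trf}
    \hat u=\bigl(\varphi^1_{[k^1]}(x,u),\ \phi^2(x,u),\ \phi^3(x,u)\bigr).
\end{equation}
For instance, two suitable original inputs can serve as $\phi^2,\phi^3$.
For $j=2,3$, let $p^j$ be the least order at which $\varphi^j_{[p^j]}$
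depends on $\hat u^2$ or $\hat u^3$. Label these two inputs so that
$\varphi^2_{[p^2]}$ depends on $\hat u^2$. Let $s\ge0$ be the least
integer for which $\varphi^2_{[p^2+s]}$ or $\varphi^3_{[p^3+s]}$
depends on $\hat u^3$, and put $\delta=r^2-p^2$.

\begin{theorem}[{\cite[Thm.~2]{HGS}}]\label{thm:main}
Let $\varphi$ be an $(x,u)$-flat output of a three-input
system~\eqref{eq:sys}. For every transformation~\eqref{eq:trf}, the
following hold locally around generic points.
\begin{enumerate}[label=\alph*)]
\item The integers above exist, with $k^j\le p^j\le r^j$ and
$0\le s\le\delta$. For $j=2,3$ and $0\le\alpha\le r^j$,
\begin{equation}\label{eq:DS}\tag{$DS_3$}
\begin{gathered}
    y^1_{[0,k^1-1]}=\varphi^1_{[0,k^1-1]}(x),\qquad
    y^1_{[k^1,r^1]}=\hat u^1_{[0,r^1-k^1]},\\
    y^j_{[\alpha]}=\varphi^j_{[\alpha]}\bigl(x,\
    \hat u^1_{[0,\alpha-k^j]},\ \hat u^2_{[0,\alpha-p^j]},\
    \hat u^3_{[0,\alpha-p^j-s]}\bigr).
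\end{gathered}
\end{equation}
If $\delta>0$, both functions $\varphi^j_{[p^j]}$ depend on $\hat u^2$.
If $s<\delta$, both functions $\varphi^j_{[p^j+s]}$ depend on
$\hat u^3$.

\item The orders satisfy the following relations:
\begin{enumerate}[label=\roman*)]
    \item the two largest of $r^1-k^1$, $r^2-k^2$, $r^3-k^3$ are equal;
    \item $r^2-p^2=r^3-p^3$;
    \item $n=k^1+p^2+r^3$ and $\ddiff=(r^1-k^1)+(r^2-p^2)$.
\end{enumerate}

\item Let the components of $\varphi$ be ordered, as b)i) permits, so
that
\begin{equation}\label{eq:arr}
    r^1-k^1=r^3-k^3\ge r^2-k^2 .
\end{equation}
Then the system is $\varphi$-SFL via minimal prolongations of $\hat u$
if and only if $s=\delta$. Consequently, some
transformation~\eqref{eq:trf} achieves this if and only if either
\begin{enumerate}[label=\roman*)]
    \item $r^1-k^1=\ddiff$, in which case every
    transformation~\eqref{eq:trf} does so, with $D=(r^1-k^1,0,0)$; or
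    \item $r^1-k^1<\ddiff$ and~\eqref{eq:trf} can be chosen with
    $s=r^2-p^2$, so that within $\varphi_{[0,R]}$ only
    $\varphi^2_{[r^2]}$ and $\varphi^3_{[r^3]}$ may involve $\hat u^3$.
    In this case $D=(r^1-k^1,r^2-p^2,0)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The theorem is proved in the appendix.

\begin{remark}\label{rem:reading}
The statement in~\cite{HGS} introduces $p^j$ through $u^2$ alone, and
$s$ through both components. By item~a), this agrees with our
definitions whenever the input in question enters below the orders $R$.
An input that first enters at the orders $R$ may enter just one
component, see Section~\ref{sec:examples}. There the wording has to be
read as ``and/or'', as~\cite{HGS} does for $u^3$ in item~c)ii) and in
its proof. The assumption $|K|<n$ made in~\cite{HGS} is not needed.
\end{remark}

In~\cite[Thm.~3]{HGStri}, item~c) is restated as a criterion for
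minimal prolongations after an arbitrary static input transformation.
This version follows as well.

\begin{corollary}
Let an $(x,u)$-flat output of a three-input system
satisfy~\eqref{eq:arr}. If the system is $\varphi$-SFL via minimal
prolongations, the input transformation can be chosen of the
form~\eqref{eq:trf}.
\end{corollary}

\begin{proof}
Let the inputs $v$ admit a minimal prolongation of order $D$, and label
them so that $\varphi^1_{[k^1]}$ depends on $v^1$. By
Lemma~\ref{lem:count}, the variables $(x,v_{[0,D]})$ are functions of
$y_{[0,R]}$, and $d^1=e^1$, which equals $r^1-k^1$ by~\eqref{eq:e}
and~\eqref{eq:arr}. For $\hat u=(\varphi^1_{[k^1]},v^2,v^3)$, the
$|R|+3$ independent functions $(x,\hat u_{[0,D]})$ are therefore again
functions of $y_{[0,R]}$, and so define a local diffeomorphism. Thus
$E=D$ for $\hat u$ too, and Lemma~\ref{lem:count} applies.
\end{proof}

\section{Examples}\label{sec:examples}

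We use the two systems of~\cite[Ex.~2]{HGS},
\[
    \dot x^1=u^1,\quad \dot x^2=u^2,\quad
    \dot x^3=x^4+u^1+c\,u^2,\quad \dot x^4=u^3,\qquad c\in\{0,1\},
\]
with $y=(x^1,x^2,x^3)$ and $K=(1,1,1)$. Here
$y^1_{[1]}=u^1$, $y^2_{[1]}=u^2$, and
$y^3_{[2]}=u^3+u^1_{[1]}+c\,u^2_{[1]}$, so $\hat u=u$ has the
form~\eqref{eq:trf}.

\begin{example}
For $c=0$ we have $R=(2,1,2)$, $(p^2,p^3)=(1,2)$, and $s=\delta=0$.
This is case~c)i), with $D=E=(1,0,0)$. No derivative of $y^3$ contains
$u^2$, and no derivative of $y^2$ contains $u^3$. The reading in
Remark~\ref{rem:reading} is therefore necessary.
\end{example}

\begin{example}
For $c=1$ we have $R=(2,2,2)$, $(p^2,p^3)=(1,1)$, and $s=\delta=1$.
This is case~c)ii), with $D=E=(1,1,0)$. The inputs
$\hat u=(u^1,u^2-u^3,u^3)$ instead give $s=0$ and $E=(1,1,1)$. Since
$|E|=3>\ddiff=2$, they admit no minimal prolongation.
\end{example}

\section{Conclusion}\label{sec:conclusion}

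The structure theorem for $(x,u)$-flat three-input systems follows by
tracking highest derivatives in a flat output and in its
parameterization. Lemmas~\ref{lem:twice} and~\ref{lem:count} hold for
any number of inputs. What is special about $m=3$ is that only two
inputs and two outputs remain once $\hat u^1$ is fixed. A maximum
attained twice is then attained by both outputs, and one linear equation
determines a leading term up to a factor. We have not addressed the
question, raised in~\cite{HGS}, of when a transformation with
$s=\delta>0$ exists.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work with the inputs~\eqref{eq:trf} and drop the hats, so that
$u^1_{[l]}=y^1_{[k^1+l]}$ for all $l\ge0$. No derivative of $y^1$
involves $u^2$ or $u^3$. Hence, for $I\subset\{2,3\}$, only $j=2,3$
contribute to~\eqref{eq:e}. For these $j$, the variable $y^j_{[r^j]}$
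is not a function of $x$ and the derivatives of $y^1$,
by~\eqref{eq:param}. Therefore $k^j\le p^j=k^j_{\{2,3\}}\le r^j$.

\medskip
\emph{Items b)i) and b)ii):} In each item the differences are
nonnegative. Either they all vanish, or Lemma~\ref{lem:twice} applies,
with $I=\{1,2,3\}$ for~i) and $I=\{2,3\}$ for~ii).

\medskip
\emph{Item a):} We now have $r^j=p^j+\delta$ for $j=2,3$.
So~\eqref{eq:e}, the labeling of $u^2$, and the definition of $s$ give
\begin{equation}\label{eq:e23}
    e^2=\delta,\qquad
    e^3=\delta-\min_{j=2,3}\bigl(k^j_{\{3\}}-p^j\bigr)=\delta-s .
\end{equation}
In particular, $e^3\ge0$ shows that $s$ exists and $s\le\delta$. The
inputs $u^1,u^2,u^3$ enter the derivatives of $\varphi^j$ no earlier
than at the orders $k^j$, $p^j$, $p^j+s$, respectively,
so~\eqref{eq:order} yields~\eqref{eq:DS}. The last two assertions are
Lemma~\ref{lem:twice} for $I=\{2\}$ and $I=\{3\}$.

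\medskip
\emph{Item b)iii):} At a fixed generic point, let $V$ be the real
vector space with basis
\[
    \D y^1_{[l]},\quad \D y^2_{[l]}\quad(l\ge0),\qquad
    \D y^3_{[0,r^3-1]}.
\]
We claim that a second basis of $V$ is
\begin{equation}\label{eq:basis}
    \D y^1_{[k^1+l]},\quad \D y^2_{[p^2+l]}\quad(l\ge0),\qquad \D x .
\end{equation}
Factoring out the first two families in~\eqref{eq:basis} then gives
$k^1+p^2+r^3=n$, and hence the formula for $\ddiff=|R|-n$.

Let $W$ be the span of $\D x$ and all $\D u^1_{[l]}=\D y^1_{[k^1+l]}$.
A covector outside $W$, written in the coordinates $x,u,u_{[1]},\ldots$,
has a \emph{leading term} $a_2\,\D u^2_{[l]}+a_3\,\D u^3_{[l]}\ne0$,
where the order $l\ge0$ is as large as possible. By~\eqref{eq:order},
the leading term of $\D y^2_{[p^2+l]}$ has order $l$. Thus the
covectors~\eqref{eq:basis} are independent. They lie in $V$
by~\eqref{eq:param}.

To see that they span $V$, take $\omega\in V\setminus W$ with leading
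term as above, and express it in the differentials $\D y^j_{[\alpha]}$.
By~\eqref{eq:param} and~\eqref{eq:b}, only the leading term contributes
to the coefficient of $\D y^3_{[r^3+l]}$. This coefficient vanishes
since $\omega\in V$, so
\[
    (0,a_2,a_3)\,b_3=0 .
\]
The vector $b_3$ is nonzero, and its first entry is zero because
$u^1=y^1_{[k^1]}$. The equation therefore determines $(a_2,a_3)$ up to
a factor. It applies to $\D y^2_{[p^2+l]}\in V$ as well, so subtracting
a multiple of this covector removes the leading term of $\omega$. After
at most $l+1$ such steps we arrive in $W$, which proves the claim.

\medskip
\emph{Item c):} We have $k^j_{\{1\}}\ge k^j$, with equality for $j=1$.
Hence~\eqref{eq:arr} gives $e^1=r^1-k^1$. By~\eqref{eq:e23} and
item~b)iii),
\[
    E=(r^1-k^1,\ \delta,\ \delta-s),\qquad |E|=\ddiff+\delta-s .
\]
By Lemma~\ref{lem:count}, a minimal prolongation exists exactly when
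$s=\delta$, and its order is then $D=(r^1-k^1,\delta,0)$. Finally,
$\delta=\ddiff-(r^1-k^1)$ is the same for all
transformations~\eqref{eq:trf}. For $\delta=0$ the condition $s=\delta$
is automatic, which is~i). For $\delta>0$ it is the condition in~ii).
\end{proof}

\end{document}
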